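# Least-Cost Influence on Planar Networks: An $n^{\varepsilon}$-Approximation in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost influence problem (LCIP) asks for the cheapest partial incentives that make a prescribed fraction of a network adopt a product. It is polynomially solvable on trees with equal influence and full adoption, and very hard to approximate on arbitrary graphs. For planar graphs, the best ratios known to us are $O(n)$ for partial incentives with unit influence and $O(\sqrt n)$ for unweighted target set selection. Both are attained in polynomial time, for full adoption. We show that, for every fixed $\varepsilon>0$, the LCIP on planar graphs has a deterministic $O(n^\varepsilon)$-approximation algorithm running in quasi-polynomial time. For every fixed $\delta>0$, a polylogarithmic ratio is attainable in time $2^{O(n^\delta)}$. Thresholds, influence factors, degrees, and the adoption rate are unrestricted, and the same guarantees hold for weighted target set selection on planar graphs. The proof uses planarity to show that an approximate purchase either makes progress on an optimal solution or contains a much cheaper shortcut.

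**Keywords:** social networks • partial incentives • target set selection • planar graphs • approximation algorithms

## 1. Introduction

A marketer who offers discounts on a social network hopes that early buyers will supply most of the persuasion that later buyers need. Günneç et al. (2020) studied the cheapest way to start such a cascade. They solved the problem on trees with equal influence and full adoption. They also showed that arbitrary graphs inherit the strong inapproximability of target set selection. This leaves the question of how much network structure is needed before good incentives can be computed.

The standard extension of their tree algorithm is dynamic programming over a tree decomposition. It is of little help on planar graphs, whose treewidth can be of order $\sqrt n$. Local methods also run into trouble, because a few payments can start a cascade that crosses the whole network, although none of them accomplishes anything alone. We show that planarity nevertheless allows much better approximation.

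### 1.1. Problem Definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes. Node $i$ has a threshold $b_i$ and receives influence $d_{ij}$ from an active neighbor $j$. These data are nonnegative integers written in binary, and $d_{ij}$ may differ from $d_{ji}$. Put $d_{ij}=0$ for nonneighbors and $d_i(X)=\sum_{j\in X}d_{ij}$.

No node is active at the start. Given payments $p_i\ge0$, node $i$ becomes permanently active once the active set $X$ satisfies $p_i+d_i(X)\ge b_i$. For a given $\alpha\in[0,1]$, the LCIP minimizes $\sum_i p_i$ subject to activating at least $\alpha n$ nodes.

In *weighted target set selection* (WTSS), node $i$ is either activated outright at a nonnegative integer price $c_i$ or paid nothing. We allow arbitrary $d_{ij}$ and $\alpha$ here too. *Target set selection* (TSS) is the case of unit prices, unit influence, and $\alpha=1$.

### 1.2. Related Literature

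Kempe et al. (2003) initiated the algorithmic study of seeding in threshold models. Chen (2009) proved that TSS has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial algorithms, and Günneç et al. (2020) transferred this bound to the LCIP. Feige and Kogan (2021) showed that this factor is NP-hard for TSS even on cubic graphs. They also gave an $O(n)$-approximation for partial incentives with unit influence. Charikar et al. (2016) obtained $n^{1/2-\varepsilon}$ hardness for TSS under a planted dense subgraph conjecture.

On graphs of treewidth $k$, TSS can be solved in time $n^{O(k)}$ (Ben-Zwi et al. 2011). The closest earlier work is that of Ehard and Rautenbach (2019). They extended this algorithm to partial incentives with unit influence and proved both problems NP-hard on planar graphs. They also gave an $O(\sqrt n)$-approximation for planar TSS, adapting the method of Aazami and Stilp (2009) for power domination. We know of no later improvement in the exponent.

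We borrow two algorithmic ideas. The first is to buy a few paths that form a planar separator. Friggstad and Mousavi (2023) did this for directed Steiner tree, using the separators of Lipton and Tarjan (1979) and Thorup (2004). Chekuri et al. (2024) extended their approach to coverage objectives. The second is recursive greedy selection by density (Charikar et al. 1999, Chekuri and Pál 2005).

In Steiner problems, the separator paths come from a shortest-path computation. In a threshold model, activating one path may require support from the entire solution. Finding a cheap active path is therefore our main task.

### 1.3. Our Contributions

Throughout, running times omit a factor polynomial in the input length.

**Theorem 1.** *For every integer $r$ with $2\le r\le n$, the LCIP and WTSS on planar graphs can be approximated deterministically within a factor*
$$(\log n)^{O(\log n/\log r)}\quad\text{in time}\quad n^{(r\log n)^{O(1)}}.$$
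*The implied constants are absolute.*

Taking $r\approx(\log n)^{c/\varepsilon}$ or $r\approx n^{\delta/c}$, for a large constant $c$, gives the following.

**Corollary 1.** *Fix $\varepsilon,\delta\in(0,1)$. On planar graphs, both problems have an $O(n^\varepsilon)$-approximation in time $2^{(\log n)^{O(1/\varepsilon)}}$ and a $(\log n)^{O(1/\delta)}$-approximation in time $2^{O(n^\delta)}$.*

**Table 1.** Approximation Guarantees on Planar Graphs

| Problem | Ratio | Time | Source |
|---|---|---|---|
| LCIP, unit influence, $\alpha=1$ | $O(n)$ | Polynomial | Feige and Kogan (2021) |
| TSS | $O(\sqrt n)$ | Polynomial | Ehard and Rautenbach (2019) |
| LCIP and WTSS | $O(n^\varepsilon)$ | Quasi-polynomial | Corollary 1 |
| LCIP and WTSS | $(\log n)^{O(1/\delta)}$ | $2^{O(n^\delta)}$ | Corollary 1 |

Under the exponential time hypothesis, Corollary 1 rules out NP-hardness of any factor $(\log n)^{\omega(1)}$ on planar graphs. Such factors are NP-hard on cubic graphs, so the hypothesis separates the two classes.

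The proof builds a procedure that connects two given nodes by active nodes. We repeatedly multiply the range of costs that it handles by $r$, losing a polylogarithmic factor each time. The difficulty is that its output may differ completely from the optimal solution. We could then be charged many times for the same part of the optimum without ever buying it. Section 3.4 shows how planarity prevents this.

## 2. Cascades and Planar Separation

Fix a polygonal drawing of $G$ on the sphere. Connectivity and components of a node set refer to its induced subgraph. Two sets are *adjacent* if an edge joins them. Let $\Lambda=\lceil\log_2 4n\rceil$.

### 2.1. Cascades and Linkers

Simulation detects whether the optimal value OPT is zero. Otherwise OPT is a positive integer, and by trying powers of two we may assume that we know $\beta\in[\mathrm{OPT},2\,\mathrm{OPT}]$.

For each *level* $\ell\in\{1,\dots,2n\}$, let $b_i(\ell)$ be the threshold that remains when a budget of $\ell\beta/n$ is available at node $i$. For the LCIP, this is $b_i-\ell\beta/n$. For WTSS, it is zero if $c_i\le\ell\beta/n$ and $b_i$ otherwise. In both cases it is nonincreasing in $\ell$.

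A *cascade over* $B\subseteq V$ is a set $X\subseteq V\setminus B$, with a level $\ell_i$ for each of its nodes, that can be ordered so that
$$d_i\bigl(B\cup\{j\in X:j\text{ precedes }i\}\bigr)\ge b_i(\ell_i)\qquad\text{for all }i\in X.$$
Its cost is $\operatorname{cost}(X)=\sum_{i\in X}\ell_i$. Simulation checks whether a set with levels is a cascade. Subsets inherit levels, and unions take the larger level at each node. We use three immediate facts without further comment.

- A union of components of a cascade over $B$ is a cascade over $B$.
- If $X$ is a cascade over $B$ and $B\subseteq B'$, then $X\setminus B'$ is a cascade over $B'$.
- If $X$ is a cascade over $B$, and $X'$ is a cascade over $B'$ with $B\subseteq B'\subseteq B\cup X$, then $X\cup X'$ is a cascade over $B$. It costs at most $\operatorname{cost}(X)+\operatorname{cost}(X')$.

If an optimal solution spends $p_i$ at an activated node $i$, give that node level $\lfloor np_i/\beta\rfloor+1$. This yields a cascade over $\emptyset$ with at least $\alpha n$ nodes and cost at most $2n$. Conversely, the nodes of any cascade $X$ over $\emptyset$ can be activated by spending at most $\operatorname{cost}(X)\beta/n$.

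A *linker* is a deterministic procedure $\mathrm{Link}(B,u,v)$ that returns either nothing or a connected cascade over $B$ containing $u$ and $v$. We call its output a *link*. It is a *$(\theta,\rho)$-linker* if it returns a link of cost at most $\rho m$ whenever $u$ and $v$ lie in a connected cascade over $B$ of cost $m\le\theta$. We always have $1\le\theta\le2n$ and $\rho\ge1$. A $(1,1)$-linker only has to test a single node.

### 2.2. Planar Separation

We first adapt the usual three-path separator to paths that need not form a tree.

**Lemma 1.** *Let $W\subseteq V$ have nonnegative weights $w$, and let $o\in V$. For each $v\in W$, let $C_v$ be a connected set containing $o$ and $v$. There is $S\subseteq W$ with $|S|\le3$ such that every component of $W\setminus\bigcup_{v\in S}C_v$ has weight at most $w(W)/2$.*

**Proof.** Suppose not, so that $|W|\ge4$. For $|S|\le3$, let $H(S)$ be the unique component of weight greater than $w(W)/2$. Enlarging $S$ can only shrink $H(S)$. Choose an $o$–$v$ path $P_v$ in each $C_v$. Add arcs inside the faces of $G[W]$ to obtain a triangulation with node set $W$. These arcs may cross edges outside $G[W]$.

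For an edge $e=uv$ of the triangulation, $P_u$, $e$, and $P_v$ form a closed curve that avoids the drawing of $G[H(\{u,v\})]$. Fix a point $y$ in general position. Let $\chi_e$ be the parity of the number of crossings of this closed curve by a curve from $y$ to $H(\{u,v\})$. It does not depend on the latter curve or on its endpoint.

For a face with corners $u,v,x$, all three parities can be computed with one curve from $y$ to a node of $H(\{u,v,x\})$. That node lies outside the closed face. In $\chi_{uv}+\chi_{vx}+\chi_{xu}$, the crossings of $P_u,P_v,P_x$ cancel, so the sum is odd exactly when $y$ lies in the face. The sum over all faces is therefore odd. But it counts each $\chi_e$ twice, a contradiction. □

Next, let $Z$ and $N$ be node sets. For each component of $N\setminus Z$ adjacent to $Z$, choose one edge joining it to $Z$. Contract each component of $Z$ to a point. The order of the chosen edges around that point gives a list of components of $N\setminus Z$. All these choices are made by a fixed rule. A *bundle of $(Z,N)$* is a union of consecutive members of one list. There are $O(n^2)$ bundles.

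**Lemma 2.** *Edges can be added to $G-Z$, preserving planarity, so that every bundle of $(Z,N)$ becomes connected.*

**Proof.** After the contraction, delete all edges at the contracted points except the chosen ones. Join each two consecutive list members by an arc that runs alongside their chosen edges, through the angle between them. Then delete the contracted points. □

We also use a classical fact of plane topology (see Pommerenke 1992, section 1.1).

**Janiszewski's theorem.** *Let two compact subsets of the sphere have connected intersection, and consider two points outside their union. If neither set separates the points, then their union does not separate them.*

## 3. LCIP on Planar Graphs

Until the proof of Theorem 1, fix a $(\theta,\rho)$-linker. We first derive two tools from it and then use them to construct a linker with a larger range.

### 3.1. Breaking a Cascade and Meeting a Quota

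**Lemma 3.** *Let $W$ be a connected cascade over $B$ of cost $m\le\theta$, let $o\in W$, and let $0<\omega<m$. There is a connected cascade $X$ over $B$ that contains $o$, costs at most $3\rho\Lambda m$, and leaves only components of cost at most $\omega$ in $W\setminus X$. It is a union of at most $3\Lambda m/\omega$ links, each taken over $B$ together with some earlier links.*

**Proof.** Apply Lemma 1 with $C_v=\mathrm{Link}(B,o,v)$, and add the selected links to $B$. Recurse on each remaining component of cost greater than $\omega$, rooting it at a node adjacent to those links. Costs halve, so the recursion has depth at most $\Lambda$. At each depth we use at most $3m/\omega$ links, of total cost at most $3\rho m$. □

For $g:V\to\mathbb Z_{\ge0}$, write $g(X)=\sum_{i\in X}g(i)$.

**Lemma 4.** *There is a procedure $\mathrm{Collect}(B,g,q,m)$, for $1\le m\le2n$, that uses $n^{O(\Lambda)}$ steps and linker calls and has the following property. Suppose that some cascade $A$ over $B$ has $g(A)\ge q$, cost at most $m$, and no component of cost greater than $\theta$. Then the procedure returns a cascade $X$ over $B$ with $g(X)\ge q$ and cost at most $18\rho\Lambda^3m$.*

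**Proof.** A nonpositive quota is met by the empty cascade, so let $q>0$. Put $\lambda=q/(2\Lambda m)$ and $\mu=3\rho/\lambda$. A *pass* runs $\mathrm{Saturate}(\emptyset,\Lambda)$, given below. If any cascade formed during the pass has $g$-value at least $q$, the pass halts at once and outputs it.

> **Algorithm 1** ($\mathrm{Saturate}(X,h)$)
>
> 1. If $h=0$, return $X$.
> 2. For each union $D$ of at most three links over $B\cup X$, each of cost at most $\rho m$, compute $X'=\mathrm{Saturate}(X\cup D,h-1)$.
> 3. If some such $X'$ satisfies $0<\operatorname{cost}(X'\setminus X)\le h\mu\,g(X'\setminus X)$, set $X=X'$ and go to step 2. Otherwise return $X$.

Each accepted extension adds a node, so a pass takes $n^{O(\Lambda)}$ steps. Its output consists of accepted extensions, of total $g$-value less than $q$, and at most $\Lambda$ pending sets $D$. It thus costs at most $\Lambda\mu q+3\rho\Lambda m\le9\rho\Lambda^2m$.

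We claim that when a call with parameter $h$ returns $X$, every connected cascade $W$ over $B\cup X$ with $\operatorname{cost}(W)\le\min(\theta,m)$ and $\operatorname{cost}(W)<2^h$ satisfies
$$g(W)\le h\lambda\operatorname{cost}(W).$$
This is trivial for $h=0$. Suppose that $W$ violates it for some $h\ge1$. Lemma 1 gives a choice of $D$, of cost at most $3\rho\operatorname{cost}(W)$, that halves $W$. By induction, the corresponding $X'$ has $g(W\setminus X')\le(h-1)\lambda\operatorname{cost}(W)$. Hence $g(X'\setminus X)>\lambda\operatorname{cost}(W)$, and so $\operatorname{cost}(D)\le\mu\,g(X'\setminus X)$. The rest of $X'\setminus X$ costs at most $(h-1)\mu\,g(X'\setminus X)$. Step 3 would therefore accept an extension, a contradiction.

Consequently, a pass either meets the quota or ends with $q-g(X)\le g(A\setminus X)\le q/2$.

A *series* performs up to $\Lambda$ passes, each over $B$ together with the previous outputs, and each with the remaining quota. If their union $X$ still misses $q$, then $g(A\setminus X)\le q/(4n)$. Since $g(X)<g(A)$, it follows that
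$$g(X\setminus A)<q/(4n),\qquad g(X)\ge3q/4.$$
Thus, after a failed series, a node of $X$ with largest $g$-value belongs to $A$.

Collect maintains a set $S\subseteq A$, initially empty. It first runs a series with the indicator function of $S$ and quota $|S|$. This produces $X_0\supseteq S$, because the number of missed nodes is at most $|S|/(4n)<1$. It then runs a series over $B\cup X_0$ with function $g$ and quota $q-g(X_0)$, for which $A\setminus X_0$ is a witness. If that series succeeds, Collect returns the union of the two outputs. Otherwise it has identified a node of $A\setminus S$. It adds this node to $S$, discards both outputs, and starts again.

At most $n$ restarts are needed, and the procedure gives up after that many if no $A$ exists. Its output comes from at most $2\Lambda$ passes. □

### 3.2. Enlarging the Range of a Linker

We describe the new linker over a set $B$. Delete $B$ and subtract its influence from the thresholds, so that we may take $B=\emptyset$. The values of $n$ and $\Lambda$ are kept. Set
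$$\sigma=40r\Lambda,\qquad\omega=\theta/\sigma^{24}.$$

Let $Y$ be a cascade over $\emptyset$, representing what has been bought so far. We call its components *pieces*. An *entry* for a node $x\notin Y$ is a connected cascade over $Y$ that contains $x$, is adjacent to $Y$, and costs at most $2\rho\theta$. A *table* for $Y$ stores one entry for each of some nodes.

A *recipe* is a sequence of at most $\sigma^{28}$ steps. Each step produces a set of nodes with levels, of one of these kinds:

1. the empty set, $Y$, a stored entry, or a single node with a level;
2. the union of two earlier sets, or a component of an earlier set;
3. $\mathrm{Link}(Z,u,v)$, for an earlier set $Z$ and nodes $u,v$;
4. $\mathrm{Collect}(Z,d_x,b_x(\ell)-d_x(Z),m)$, for an earlier set $Z$, a node $x$, and $\ell,m\in\{1,\dots,2n\}$;
5. a bundle of $(Z,N)$, for earlier sets $Z$ and $N$.

A recipe outputs its last set, which need not contain the earlier ones. It can therefore simulate an expensive purchase and retain only a small part of it. There are $n^{\sigma^{O(1)}}$ recipes.

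The *closed table* for $Y$ is computed from the empty table. As long as some recipe outputs an entry for a node that has none, store that entry. This stops after at most $n$ additions.

> **Algorithm 2** (Enlarged Linker)
>
> 1. Set $\mathcal Y=\{\emptyset\}$.
> 2. Repeat $8r+1$ times: for each $Y$ in $\mathcal Y$ at the start of the round, compute its closed table, and add $Y\cup X$ to $\mathcal Y$ for every recipe output $X$ that is a cascade over $Y$.
> 3. For each pair $a,z$, possibly equal, record the cheapest cascade containing both among $\mathrm{Link}(\emptyset,a,z)$ and the pieces of members of $\mathcal Y$.
> 4. Treat the recorded costs as edge lengths. For a query $u,v$, find a shortest $u$–$v$ walk with at least one edge, if there is one, and return the union of its recorded cascades.

### 3.3. Measuring Progress

The objects in this subsection are used only in the analysis. Fix a cascade $A$ over $\emptyset$ of cost $m$, where $\theta<m\le\min(r\theta,2n)$, together with its activation order. We call its levels *weights* and denote them by $w$. A path in $G[A]$ is *forward* if it follows the activation order.

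Suppose that there is a forward path from $a$ to $z$, and let $\pi$ be a shortest one. It is an induced path. We will show that step 3 records a cheap cascade for $a,z$.

**Cones.** The *cone* $K_Y(x)$ consists of the nodes with a forward path to $x$ that avoids $Y$. It is empty if $x\in Y$. Otherwise it is a connected cascade over $Y$, because all earlier neighbors in $A$ of its nodes lie in the cone or in $Y$. Call $x$ *heavy* if $w(K_Y(x))>\theta$.

**Live nodes.** Along with $Y$, we maintain a set $\Pi\subseteq\pi\setminus Y$ such that $Y\cup\Pi$ contains an $a$–$z$ path. Initially $Y=\emptyset$ and $\Pi=\pi$. Whenever $Y$ grows, choose an $a$–$z$ path in $Y\cup\Pi$ that meets each piece in at most one subpath. Replace $\Pi$ by the nodes of this path outside $Y$.

The maximal subpaths outside $Y$ are called *stretches*. They are subpaths of $\pi$, and their number exceeds the number of pieces by at most one. The latest node of each stretch is a *sink*. A node is *live* if it has a forward path avoiding $Y$ to a sink, or equivalently to $\Pi$. The set of live nodes can only shrink. When we consider several successive enlargements of $Y$, we update $\Pi$ after each one.

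**Tethered nodes.** A node $u$ is *tethered* if it belongs to a connected cascade over $Y$ that is adjacent to $Y$ and costs at most $\omega$. The linker then supplies a link over $Y$ that contains $u$, is adjacent to $Y$, and costs at most $\rho\omega$. We fix one and call it the *tether* of $u$. As $Y$ grows, $u$ stays tethered until it is bought: take its component in what remains of the original cascade.

Our potential is
$$\Phi=w(\text{live nodes})+w(\text{live nodes that are not tethered}).$$
It starts at no more than $2m$ and never increases.

From now on, entries are those of the closed table for $Y$. A *merge* adds one or two entries to $Y$ and reduces the number of pieces. If no merge is available, each entry is adjacent to exactly one piece, and entries of adjacent nodes are adjacent to the same piece.

**Claim 1.** *Suppose that no merge is available. Consider a forward path from $u$ to $v$ that avoids $Y$ and whose heavy nodes all have entries. At most one link and two entries form a cascade $D$ over $Y$ that contains $u$ and $v$, lies in one piece of $Y\cup D$, and costs at most $5\rho\theta$.*

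**Proof.** Cones grow along the path, so its nonheavy nodes form an initial segment. If this segment is nonempty and ends at $u'$, it lies in $K_Y(u')$, and we take $\mathrm{Link}(Y,u,u')$. If there are heavy nodes, we take the entries of the first and the last. These are adjacent to the same piece. □

### 3.4. Progress or a Shortcut

Throughout this subsection, assume that $Y$ has at most $4r$ pieces, that no merge is available, and that some live heavy node has no entry. Let $x$ be the earliest such node. Every enlargement of $Y$ considered below has at most $4r+1$ pieces, and hence fewer than $\sigma$ sinks.

A *shortcut* is a cascade $T$ over $Y$, of cost at most $\rho\theta$, whose components are all adjacent to $Y$. The empty cascade is a shortcut. For Claims 2–4, fix a shortcut $T$ such that the cone
$$K=K_{Y\cup T}(x)$$
has weight greater than $\theta$. All nodes of $K$ are live for $Y$.

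**Claim 2.** *From $T$, at most $\sigma^{26}$ recipe steps produce a cascade $N$ over $Y$, containing $T$ and $x$, such that*

1. *$\operatorname{cost}(N)\le40\rho\Lambda^3w(K)\le\sigma^3\rho\theta$;*
2. *every component of $K\setminus N$ has weight at most $\omega$;*
3. *every piece of $Y\cup N$ meets $Y$ or contains $x$.*

**Proof.** For $u\in K\setminus\{x\}$, take a forward path to $x$ in $K$ and delete its last node. By the choice of $x$, Claim 1 applies and gives a cascade $D_u$. Its piece in $Y\cup D_u$, together with $x$, is a connected set containing $u$ and $x$.

Use these sets in Lemma 1, with root $x$, to halve repeatedly every component of $K\setminus\{x\}$ of weight greater than $\theta$. At most $\Lambda w(K)/\theta$ applications are needed. The union $D$ of the selected cascades $D_u$ costs at most $15\rho\Lambda w(K)$.

If $x\notin D$, put $Z=Y\cup T\cup D$. The set $K\setminus(D\cup\{x\})$ is a cascade over $Z$ whose components cost at most $\theta$. It gives $x$ influence at least $b_x(w(x))-d_x(Z)$. Call Collect with this quota and cost bound $w(K)$, add $x$ at level $w(x)$, and keep the component containing $x$. This costs at most $19\rho\Lambda^3w(K)$.

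Let $N'$ be the union of $T$, $D$, and this component, if it was needed. Since $K$ is connected and $x\in N'$, each component of $K\setminus N'$ is adjacent to $N'$. To each one of weight greater than $\omega$, apply Lemma 3 over $Y\cup N'$, with a root adjacent to $N'$. This adds at most $\sigma^{25}$ links, of total cost at most $3\rho\Lambda w(K)$, and creates no new piece. The resulting union $N$ has the stated properties. □

For $Z\supseteq N$, call the components of $K\setminus Z$ the *$Z$-windows*. Each has weight at most $\omega$ and is adjacent to $Z$. By the definition of a cone,

> (∗) A forward path that starts in $K$ and avoids $Y\cup Z$ meets $K$ only in an initial segment, and this segment lies in one $Z$-window.

For a sink $t\notin K$ of $Y\cup Z$, let $F_t$ be the set of nodes outside $K$ that have a forward path to $t$ avoiding $Y\cup Z$. Such a path cannot enter $K$. Thus $F_t$ is connected and disjoint from $K\cup Y\cup Z$. A window containing a node that is live for $Y\cup Z$ either contains a sink or is adjacent to some $F_t$.

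The next claim is the main use of planarity. It shows that a few tethers and windows split the nodes that remain live into small groups, whatever routes the tethers take.

**Claim 3.** *Let $Z$ be the union of $N$ and some tethers. Let $U\subseteq K$ consist of nodes that are tethered for $Y$ and live for $Y\cup Z$, and let $\eta>0$. There is $S\subseteq U$ with $|S|\le w(U)/\eta+2\sigma^3$ and the following property. Let $L$ be the union of the tethers of $S$, and let $W_S$ be the union of the $Z$-windows meeting $S$. In each component of*
$$(K\cup Z)\setminus(L\cup W_S),$$
*the nodes of $U$ that remain live for $Y\cup Z\cup L$ have total weight at most $\sigma^4\eta$.*

**Proof.** From each window that meets $U$ and contains a sink, put one node of $U$ in $S$. To each node $u\in U$ in another window, assign a triple $(t,P,Q)$ such that

- its window is adjacent to $F_t$;
- its tether is adjacent to the piece $P$ of $Y$;
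- its window is adjacent to the piece $Q$ of $Y\cup Z$.

This defines at most $\sigma^3$ classes.

Fix a class, write $F=F_t$, and consider the $h$ windows that meet the class. Contract spanning trees of $F$, $Q$, and these windows. Keeping one edge from each window to each of $F$ and $Q$ gives a plane $K_{2,h}$, which orders the windows cyclically.

Mark one window and proceed around this order. Mark the current window whenever the class weight accumulated since the last mark, including that of the current window, exceeds $\eta$. Each *run* of consecutive unmarked windows then has class weight at most $\eta$. Put one class node from every marked window in $S$. Doing this for all classes gives the bound on $|S|$.

Now let $u,u'$ belong to the same class but to different runs. Suppose that both have forward paths, avoiding $Y\cup Z\cup L$, to the same sink of $Y\cup Z\cup L$. Choose marked windows $W,W'$ that separate their runs in the cyclic order. Let $M$ be the union of $W$, $W'$, $P$, and the tethers of the two class nodes selected in $W$ and $W'$. Then $M$ is connected, and $u,u'\notin M\cup Q\cup F$.

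Consider the drawings of $G[M\cup Q]$ and $G[M\cup F]$. Since $Q\cap F=\emptyset$, their intersection is the connected drawing of $G[M]$. Their union separates $u$ from $u'$, because it contains the trees and edges that contract to the cycle $F,W,Q,W'$.

The first drawing does not separate $u$ from $u'$. Indeed, the two forward paths avoid $P$, $Q$, and the tethers, and by (∗) they also avoid $W$ and $W'$. By Janiszewski's theorem, the second drawing separates them. Hence every $u$–$u'$ path meets $M\cup F$, which is disjoint from $(K\cup Z)\setminus(L\cup W_S)$.

So, within one component, the nodes of a given class that reach a given new sink all belong to one run. There are at most $\sigma^3$ classes and $\sigma$ sinks, which proves the claim. □

**Claim 4.** *With at most $\sigma^{18}$ further recipe steps, one obtains one of the following:*

- *(Progress) a cascade over $Y$, of cost at most $41\rho\Lambda^3w(K)$, whose purchase increases the number of pieces by at most one and lowers $\Phi$ by at least $w(K)/2$;*
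- *(Reduction) a cascade $T'\supseteq T$ over $Y$, with every component adjacent to $Y$, such that*
$$\operatorname{cost}(T')\le\operatorname{cost}(T)+\rho\theta/\sigma,\qquad w(K_{Y\cup T'}(x))\le\tfrac34w(K).$$

**Proof.** We apply Claim 3 twice. The first application shows that most relevant windows can be surrounded cheaply. The second selects a few of them to surround.

*First application.* Let $U_0$ consist of the nodes of $K$ that are tethered for $Y$ and live for $Y\cup N$. Apply Claim 3 with $Z=N$, $U=U_0$, and $\eta=\theta/\sigma^{16}$. We obtain $S_1$, with $|S_1|\le\sigma^{17}$, and its union of tethers $L_1$. Put $Z_1=N\cup L_1$, and let $U_1$ consist of the nodes of $U_0$ that are live for $Y\cup Z_1$.

Call the components of $N\setminus L_1$ *parts*, and put $\gamma=\rho\theta/\sigma^8$. A part is *large* if it contains $x$ or costs more than $\gamma$, and *small* otherwise. Since $\operatorname{cost}(N)\le\sigma^{11}\gamma$, there are at most $\sigma^{11}+1$ large parts.

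By property 3 of Claim 2, every small part is adjacent to $Y\cup L_1$. It therefore appears in one of the at most $\sigma$ lists that define the bundles of $(Y\cup L_1,N)$. Split these lists at the large parts. Then divide them greedily, closing a bundle as soon as its cost exceeds $\gamma$. This partitions the small parts into at most $3\sigma^{11}$ bundles, each of cost at most $2\gamma$.

Call $u\in U_1$ *clean* if its $Z_1$-window is adjacent to no large part and to at most one of these bundles. Every other node of $U_1$ falls under one of three cases.

1. It lies in $W_{S_1}$, or its $Z_1$-window contains a sink of $Y\cup Z_1$. These nodes weigh at most $(\sigma^{17}+\sigma)\omega\le\theta/\sigma$.
2. It lies outside $W_{S_1}$, and its $Z_1$-window is adjacent to a large part. It then shares a component of $(K\cup N)\setminus(L_1\cup W_{S_1})$ with that part. By Claim 3, these nodes weigh at most $(\sigma^{11}+1)\sigma^4\theta/\sigma^{16}\le2\theta/\sigma$.
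3. Its $Z_1$-window is adjacent to two bundles and to a set $F_t$ defined for $Y\cup Z_1$. At most two windows share the same two bundles and the same $t$, since three would give a $K_{3,3}$ minor in the planar graph of Lemma 2. These nodes weigh at most $9\sigma^{23}\omega=9\theta/\sigma$.

Thus the nodes of $U_1$ that are not clean weigh at most $12\theta/\sigma$.

*Second application.* Apply Claim 3 to $Z_1$ and the clean nodes, with $\eta=\theta/\sigma^5$. We obtain $S_2$, with $|S_2|\le\sigma^6$, and its union of tethers $L_2$. Let $U_2$ consist of the nodes of $U_1$ that are live for $Y\cup Z_1\cup L_2$.

Suppose first that $w(U_2)\le w(K)/2$. Buy $Z_1\cup L_2$. The tethers cost at most $\rho\theta$ in total and create no piece, so the bounds on cost and pieces follow from Claim 2. Every unbought node of $K$ is now tethered, because its $N$-window is a connected cascade over $Y\cup N$ of cost at most $\omega$ that is adjacent to $N$. Each node of $K\setminus U_2$ has therefore either ceased to be live or become tethered for the first time. Hence $\Phi$ falls by at least $w(K)/2$.

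Suppose instead that $w(U_2)>w(K)/2$. Let $T'$ be the union of $T$, $L_1$, $L_2$, and the bundles adjacent to the $Z_1$-windows of $S_2$. There are at most $|S_2|$ such bundles. Each is a cascade over $Y\cup L_1$ whose components are adjacent to $Y\cup L_1$. So $T'$ is a cascade over $Y$ whose components are adjacent to $Y$, and
$$\operatorname{cost}(T')-\operatorname{cost}(T)\le(\sigma^{17}+\sigma^6)\rho\omega+2\gamma\sigma^6\le\rho\theta/\sigma.$$

Let $K'=K_{Y\cup T'}(x)\subseteq K$, and consider a forward path to $x$ in $K'$. If it met a $Z_1$-window of $S_2$, it would have to leave that window, since $x\in N$. The next node would lie in $L_1$ or in a part adjacent to the window, and thus in $T'$. This is impossible.

Consequently, $K'$ is empty or lies in one component of $(K\cup Z_1)\setminus(L_2\cup W_{S_2})$. By Claim 3, the clean nodes of $U_2\cap K'$ weigh at most $\theta/\sigma$. Therefore
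$$w(U_2\cap K')\le13\theta/\sigma\le w(K)/4,$$
and $w(K')\le w(K)-w(U_2\setminus K')\le\frac34w(K)$. □

**Claim 5.** *For some $k>\theta$, a recipe outputs a cascade over $Y$, of cost at most $41\rho\Lambda^3k$, whose purchase increases the number of pieces by at most one and lowers $\Phi$ by at least $k/2$.*

**Proof.** Start with $T=\emptyset$. While $w(K_{Y\cup T}(x))>\theta$, apply Claims 2 and 4. If the outcome is progress, we are done, with $k=w(K)$. Otherwise replace $T$ by $T'$, leaving $Y$ and $\Pi$ unchanged. The initial cone has weight at most $r\theta$, so there are fewer than $\sigma$ iterations. Thus $T$ remains a shortcut, and all the steps fit in one recipe.

Suppose that progress never occurs. We end with a shortcut $T$ for which $w(K_{Y\cup T}(x))\le\theta$. If $x\in T$, its component in $T$ is an entry for $x$.

Otherwise $K_{Y\cup T}(x)$ is a proper subset of $K_Y(x)$, so some forward path to $x$ avoids $Y$ but meets $T$. The node $y$ following its last node in $T$ belongs to $K_{Y\cup T}(x)$. The component containing $x$ in
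$$T\cup\mathrm{Link}(Y\cup T,x,y)$$
is then adjacent to $Y$ and costs at most $2\rho\theta$.

In both cases, a recipe outputs an entry for $x$. This contradicts the fact that the table is closed. □

### 3.5. Approximation Guarantee

**Theorem 2.** *On a planar graph, Algorithm 2 turns a $(\theta,\rho)$-linker into a $(\min(r\theta,2n),\,820\Lambda^3\rho)$-linker. It uses $n^{(r\Lambda)^{O(1)}}$ steps and calls to the original linker.*

**Proof.** The running time follows from the number of recipes and rounds. Every output is a connected cascade containing the queried nodes.

First consider $A,m,a,z$ as in Section 3.3. Starting from $Y=\emptyset$, perform a merge whenever one is available. If none is available and some live heavy node has no entry, make the purchase of Claim 5.

Since $\Phi\le2m$ initially, the values $k$ of these purchases sum to at most $4m$. There are thus at most $4m/\theta\le4r$ of them. This also bounds the number of pieces, as Section 3.4 requires, and the number of merges.

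When neither move applies, apply Claim 1 to every stretch, all in one recipe. This puts $a$ and $z$ in one piece. We have used at most $8r+1$ recipes, so the resulting cascade belongs to $\mathcal Y$. Its cost is at most
$$41\rho\Lambda^3\cdot4m+4\rho\theta\cdot\frac{4m}{\theta}+5\rho\theta\Bigl(\frac{4m}{\theta}+1\Bigr)\le205\rho\Lambda^3m.$$
When $m\le\theta$, the original linker already meets this bound.

Now let $u,v$ lie in any connected cascade $A$ of cost $m\le\min(r\theta,2n)$. Every edge of $G[A]$ lies in the cone of its later endpoint. So there is a sequence of cones $K_\emptyset(z_1),\dots,K_\emptyset(z_h)$ in which the first contains $u$, the last contains $v$, and consecutive cones intersect. In a shortest such sequence, nonconsecutive cones are disjoint, so their total weight is at most $2m$.

Choose a node in each consecutive intersection. Within the $i$th cone, join the two chosen nodes to $z_i$, using $u$ and $v$ at the ends of the sequence. The preceding bound, applied to each cone as a cascade, gives a walk in step 4 of length at most $2\cdot205\rho\Lambda^3\cdot2m$. □

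**Proof of Theorem 1.** Start with the $(1,1)$-linker and apply Theorem 2 a total of $J=\lceil\log_r2n\rceil$ times. This gives a $(2n,\rho)$-linker with $\rho=(820\Lambda^3)^J$. Since $J\le\Lambda$, it runs in time $n^{(r\Lambda)^{O(1)}}$.

Call $\mathrm{Collect}(\emptyset,g,\lceil\alpha n\rceil,2n)$ with $g\equiv1$. By Section 2.1 and Lemma 4, it returns a cascade with at least $\alpha n$ nodes and cost at most $36\rho\Lambda^3n$. The corresponding expenditure is at most
$$36\rho\Lambda^3\beta\le72\Lambda^3(820\Lambda^3)^J\,\mathrm{OPT}=(\log n)^{O(\log n/\log r)}\,\mathrm{OPT}.\qquad\square$$

## 4. Conclusions

Planarity alone allows the LCIP and WTSS to be approximated within any fixed positive power of $n$ in quasi-polynomial time. The last call to Collect accepts arbitrary nonnegative integer node values. The same guarantees therefore hold on planar graphs when the marketer must reach a revenue target or activate a specified set of customers.

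The exponents in our running time are far too large for computation, and the result does not improve the $O(\sqrt n)$ ratio for planar TSS within polynomial time. It remains open whether $O(n^\varepsilon)$ is attainable in polynomial time, and whether a polylogarithmic ratio is attainable in quasi-polynomial time. Planarity enters only through Lemma 1 and Claims 3 and 4, so these are the steps to replace in an extension to graphs that exclude a fixed minor.

## References

Aazami A, Stilp K (2009) Approximation algorithms and hardness for domination with propagation. *SIAM J. Discrete Math.* 23(3):1382–1399.

Ben-Zwi O, Hermelin D, Lokshtanov D, Newman I (2011) Treewidth governs the complexity of target set selection. *Discrete Optim.* 8(1):87–96.

Charikar M, Naamad Y, Wirth A (2016) On approximating target set selection. *Proc. APPROX/RANDOM 2016*.

Charikar M, Chekuri C, Cheung T, Dai Z, Goel A, Guha S, Li M (1999) Approximation algorithms for directed Steiner problems. *J. Algorithms* 33(1):73–91.

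Chekuri C, Pál M (2005) A recursive greedy algorithm for walks in directed graphs. *Proc. 46th IEEE Sympos. Foundations Comput. Sci.*, 245–253.

Chekuri C, Jain R, Kulkarni S, Zheng DW, Zhu W (2024) From directed Steiner tree to directed polymatroid Steiner tree in planar graphs. arXiv:2407.01904.

Chen N (2009) On the approximability of influence in social networks. *SIAM J. Discrete Math.* 23(3):1400–1415.

Ehard S, Rautenbach D (2019) On some tractable and hard instances for partial incentives and target set selection. *Discrete Optim.* 34. arXiv:1805.10086.

Feige U, Kogan S (2021) Target set selection for conservative populations. *Discrete Appl. Math.* 305. arXiv:1909.03422.

Friggstad Z, Mousavi R (2023) An $O(\log k)$-approximation for directed Steiner tree in planar graphs. *Proc. ICALP 2023*. arXiv:2302.04747.

Günneç D, Raghavan S, Zhang R (2020) Least-cost influence maximization on social networks. *INFORMS J. Comput.* 32(2):289–302.

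Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *Proc. 9th ACM SIGKDD Conf.*, 137–146.

Lipton RJ, Tarjan RE (1979) A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36(2):177–189.

Pommerenke C (1992) *Boundary Behaviour of Conformal Maps* (Springer, Berlin).

Thorup M (2004) Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51(6):993–1024.
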